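# On the Breakdown Point of Multi-Kernel Clustering in a Gaussian Model near the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-kernel clustering (MKC) pools weak evidence from several views, and experiments show that perturbing a few samples in some views can degrade it. We ask how many samples and views an attacker needs in order to defeat *every* clustering method. We answer this up to absolute constants for two clusters in the spiked Gaussian kernel model, with a fixed number of views and a growing number of samples. Let the total signal strength be $1+\delta$, where $1$ is the recovery threshold, and let the attacked views carry a share $\kappa$ of the squared signal. For $\delta$ small enough in terms of $\kappa$, the critical fraction of attacked samples is

$$\Theta\!\left(\frac{\delta^2}{\sqrt{\kappa}\,\log(1/\delta)}\right).$$

The attack is a small rank-two perturbation, computed in polynomial time from the kernels and their signal strengths, without labels. It can be confined to one view, and it leaves no method better than random guessing. The matching defense uses exhaustive search. A semidefinite program attains the same rate without the factor $\kappa^{-1/2}$.

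## 1. Introduction

MKC combines kernel matrices built from different views of the same samples. It is most useful when the individual views are weak and the clusters appear only after fusion.

Yu et al. (2025) studied black-box attacks on MKC. Their attacker selects samples using the clustering embedding and slightly perturbs them in a subset of the views. In their experiments, the damage grows with the numbers of samples and views, transfers between methods, and affects methods designed to be robust. Their theory concerns the kernel weights of one algorithm under an eigengap assumption.

These findings do not tell us whether the fault lies with current algorithms or with the problem itself. We therefore ask: *for which sample and view budgets does any robust MKC method exist?* Two obstacles arise. 1) Under the budgets of interest, the untouched samples still contain enough information to be clustered, so an attack must also conceal which samples it touched. 2) Near the recovery threshold the eigengap is tiny, so a defense can afford to discard very little data.

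**Our Work**. We answer this question for two clusters with Gaussian kernel noise, at signal strength $1+\delta$ with $\delta\le\delta_0(\kappa)$. The contributions are:

- We determine the breakdown point to be $\Theta(\delta^2/(\sqrt\kappa\log(1/\delta)))$. The eigengap of the fused kernel is about $\delta^2$, so this gap governs the robustness of all methods at once.
- We construct a label-free rank-two attack that reaches this budget in any prescribed set of views with share $\kappa$. Its success is information-theoretic and needs no hardness assumption.
- We give a matching exhaustive-search defense, and a polynomial-time defense that tolerates a fraction $c\delta^2/\log(1/\delta)$ of samples corrupted in all views.

With one view, these results give the tight tolerance of $\mathbb Z_2$ synchronization to node corruptions near its threshold, which to our knowledge was not known.

## 2. Background and Related Work

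### 2.1. Multi-Kernel Clustering

Let $y$ be uniform on $\{\pm1\}^n$ and put $x=y/\sqrt n$. The centered kernel matrices are

$$K_p=\theta_p\,xx^\top+W_p,\qquad p=1,\dots,m,$$

where $\theta_p\ge0$. The $W_p$ are independent GOE matrices, with off-diagonal variance $1/n$ and diagonal variance $2/n$. This is the usual Gaussian idealization of the linear kernel of a high-dimensional two-component mixture.

Write $(\sum_p\theta_p^2)^{1/2}=\theta=1+\delta$ and $\gamma_p=\theta_p/\theta$. The fused kernel

$$Y=\sum_p\gamma_pK_p=\theta xx^\top+W$$

is a sufficient statistic. Without an attack, clustering can beat random guessing exactly when $\theta>1$ (Lelarge & Miolane, 2019). The eigengap of $Y$ then tends to $\theta+1/\theta-2=\delta^2/\theta$.

### 2.2. Adversarial Attacks on Clustering

The closest theoretical work treats a single matrix with corrupted rows and columns. Liu & Moitra (2022) obtain optimal error rates for large $\theta$. Ding et al. (2023) show that for every $\delta>0$ some constant fraction of corruptions can be tolerated, and that this fraction must vanish with $\delta$. Simply erasing samples destroys the signal only at the fraction $1-\theta^{-2}\approx2\delta$, far above our bound.

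Mohanty et al. (2024) and Hopkins et al. (2026) tolerate a sufficiently small fraction of corruptions in sparse block models. Ivkov & Schramm (2026) recover the top eigenvector when corruptions are confined to a principal minor.

Several of our ideas have precedents. Hiding a planted vector in the spectral bulk is the theme of Bandeira et al. (2021), whose conclusions are computational. Our solver is the iteration of Bolthausen (2014), and its Jacobian is the TAP determinant studied by Fan et al. (2021). The impossibility proof combines a conditional second moment (Perry et al., 2018), a spherical-integral bound (Guionnet & Maïda, 2005), and a sum rule of Killip–Simon (2003) type. The defenses build on resilience (Steinhardt et al., 2018) and on the semidefinite approach of Montanari & Sen (2016) and Ding et al. (2023).

## 3. Threat Model

The *share* of a set $\mathcal A$ of views is $\sum_{p\in\mathcal A}\gamma_p^2$. For equally informative views it is $|\mathcal A|/m$.

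**Attacker's Knowledge and Abilities**. An $(\alpha,\kappa)$-attacker sees all kernels and knows the $\theta_p$. It chooses views $\mathcal A$ of share at most $\kappa$ and samples $B$ with $|B|\le\alpha n$. It then changes the rows and columns in $B$ of the views in $\mathcal A$, preserving symmetry. Tildes denote attacked matrices. Our defenses also work if the attacker knows $y$, but our attack does not use $y$.

**Defender's Knowledge and Abilities**. The defender knows the $\theta_p$ and the budgets, sees the attacked kernels, and outputs $\hat y\in\{\pm1\}^n$.

**Attacker's Goals**. The attacker wants $\mathbb E\langle\hat y,y\rangle^2/n^2\to0$. A method *tolerates* $(\alpha,\kappa)$ if this quantity stays bounded away from zero as $n\to\infty$, uniformly over attackers. The *breakdown point* $\alpha^*(\kappa)$ is the supremum of the $\alpha$ tolerated by some method.

Throughout, $c,C$ and the constants in $O(\cdot)$ are absolute. The notation $o(\cdot)$ and "with high probability" (w.h.p.) refer to $n\to\infty$ with all other parameters fixed.

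## 4. Methodology

### 4.1. Overview

The attacker computes a noisy version $U$ of the leading eigenvector. It perturbs a random subset of the samples with $|U_i|$ of order $t\asymp\sqrt{\log(1/\delta)}$.

A shift of size $t\sqrt\kappa$ in the fused row of such a sample is small enough to survive a comparison between views. It lowers the leading eigenvalue by an amount of order $t^2\sqrt\kappa/n$. Hence order $n\delta^2/(t^2\sqrt\kappa)$ shifts close the eigengap. The noise in $U$ is calibrated so that the hidden direction cannot be found again.

### 4.2. Attack Procedure

**Parameters**. Put $t=\frac1{10}\sqrt{\log(1/\delta)}$ and $d=\sqrt{3\delta/2}$. Fix a smooth odd function $\psi$ with $0\le\psi'\le2t^2$, equal to $0$ on $[0,t]$ and to $t\sqrt\kappa$ on $[t+1/t,\infty)$.

In scalar expectations, $y$ is a uniform sign, $\xi\sim N(0,1)$ and $\chi\sim\mathrm{Bernoulli}(\pi_0)$ are independent, and $\zeta=dy+\xi$. Choose $\pi_0$ so that

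$$\pi_0\,\mathbb E[2\zeta\psi(\zeta)-\psi(\zeta)^2]=3\delta^2.\tag{1}$$

Define

$$\ell=\frac{\pi_0\mathbb E[y\psi(\zeta)]}{d},\quad \omega=\theta(1-\ell),\quad k=\frac{\omega^2}{1+d^2-3\delta^2},\quad \sigma^2=k-1,\quad s=\frac{\sigma^2}{k},\quad q=\frac{kd^2}{\theta^2},$$

$$f(\zeta)=\frac{\sqrt k}{\omega}\big(\zeta-\chi\psi(\zeta)\big),\qquad \beta=\frac{\mathbb Ef'(\zeta)}{\sqrt k}.$$

**Direction**. Draw i.i.d. marks $\chi_i$ and a vector $g\sim N(0,I_n)$. Let $f$ act coordinatewise with these marks, and set

$$\Psi(\zeta)=\sigma^{-1}\big[\sqrt k\,\zeta-(Y-\beta I)f(\zeta)\big].$$

Lemma A.3 computes $\zeta^\circ$ with $\|\Psi(\zeta^\circ)-g\|\le\varepsilon_n^2\sqrt n$, where $\varepsilon_n\to0$. Put $\zeta=\zeta^\circ+\varepsilon_nz$, with $z$ uniform in the ball of radius $\sqrt n$.

**Perturbation**. Let $U=f(\zeta)$ and $\varphi_i=\chi_i\psi(\zeta_i)$. For $p\in\mathcal A$, set

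$$\tilde K_p=K_p+\frac{\gamma_p}{\kappa}\Delta,\qquad \Delta=-\frac{\varphi U^\top+U\varphi^\top}{\sqrt k\,n}.\tag{2}$$

Only the rows and columns with $\varphi_i\ne0$ change. If there are too many of them, which has probability $o(1)$, the attacker does nothing.

### 4.3. Defense Procedures

**Exhaustive search**. Let $\tilde Y[\mathcal S,S]$ be the fused kernel obtained after zeroing the rows and columns $S$ in the views $\mathcal S$. Search for a pair $(\mathcal A',B')$ within the attacker's budget and a unit vector $\hat v$ such that

$$\hat v^\top\tilde Y[\mathcal S,S]\,\hat v\ge2+\delta^2/2\tag{3}$$

for all $\mathcal S\supseteq\mathcal A'$ of share at most $2\kappa$ and all $S\supseteq B'$ of size at most $2\alpha n$. Then round $\hat v$ as in Appendix A.2.

**Semidefinite program**. With $\bar Y=\tilde Y-2I$ and $\circ$ the entrywise product, maximize the concave function

$$\Phi(X)=\langle\bar Y,X\rangle-2\max_{|S|\le\alpha n}\sum_{i\in S}(\bar YX)_{ii}\quad\text{s.t.}\quad X\succeq0,\ \ X_{ii}\le1,\ \ \bar Y\circ X\succeq-5I.\tag{4}$$

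Raise the diagonal of the optimizer to $1$, and output the signs of a centered Gaussian vector with that covariance.

## 5. Theoretical Analysis

In the following statements, $\delta_0(\kappa)>0$ depends only on $\kappa\in(0,1]$.

**Theorem 5.1 (Attack).** *Let $\mathcal A$ have share $\kappa$, and let $0<\delta\le\delta_0(\kappa)$. The attack (2) uses no labels and runs in time polynomial in $n$. W.h.p. it changes at most $Cn\delta^2/(\sqrt\kappa\log(1/\delta))$ samples, and $\sum_p\|\tilde K_p-K_p\|_F^2\le C\delta^2/\sqrt\kappa$. Every method, even one that knows $\mathcal A$ and the attack procedure, satisfies*

$$\mathbb E\langle\hat y,y\rangle^2/n^2\to0.$$

For comparison, $\|K_p\|_F^2\approx n$, so the relative size of the perturbation vanishes.

**Theorem 5.2 (Defense).** *Let $0<\delta\le\delta_0(\kappa)$.*

1. *If $\alpha\le c\delta^2/(\sqrt\kappa\log(1/\delta))$, exhaustive search tolerates $(\alpha,\kappa)$.*
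2. *If $\alpha\le c\delta^2/\log(1/\delta)$, the program (4) tolerates $(\alpha,1)$, with $\liminf\mathbb E\langle\hat y,y\rangle^2/n^2\ge c\delta/\log(1/\delta)$.*

**Corollary 5.3 (Breakdown point).** *If some set of views has share $\kappa$ and $0<\delta\le\delta_0(\kappa)$, then*

$$\frac{c\,\delta^2}{\sqrt\kappa\,\log(1/\delta)}\le\alpha^*(\kappa)\le\frac{C\,\delta^2}{\sqrt\kappa\,\log(1/\delta)}.$$

In this regime, an attacker confined to one of $m$ equally informative views needs only order $\sqrt m$ times as many samples as an attacker who controls all views.

## 6. Conclusion

For two clusters with Gaussian kernel noise near the recovery threshold, we determined the tradeoff between attacked samples and attacked views up to absolute constants. In this model, a vulnerability of the kind observed by Yu et al. (2025) is intrinsic: one small perturbation defeats every method. It remains open whether the factor $\kappa^{-1/2}$ can be attained in polynomial time, and whether the same law holds for more clusters or non-Gaussian kernels.

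# A. Theoretical Analysis

Write $\mathrm{sc}$ for the semicircle law on $[-2,2]$. Besides Gaussian concentration and comparison, we use four published results.

**(F1)** For $\theta\ge1$, the top eigenvalue of $Y$ tends to $\theta+1/\theta$, and its unit eigenvector $v$ has $\langle v,x\rangle^2\to1-\theta^{-2}$. The other eigenvalues have modulus at most $2+o(1)$ (Benaych-Georges & Nadakuditi, 2011).

**(F2)** For all but countably many $\theta$, a posterior sample $x'$ given $Y$ satisfies $\langle x,x'\rangle^2\to q_*^2$ in $L^2$. Here $q_*=H(\theta^2q_*)$ with $H(r)=\mathbb E\tanh^2(r+\sqrt r\xi)$ (Lelarge & Miolane, 2019, Theorem 2). Since $H(r)<r$ for $r>0$ and $H(r)=r-r^2+O(r^3)$, we have $q_*=O(\delta)$.

**(F3)** Let $r^{j+1}=Yu^j-\beta_ju^{j-1}$, with $u^{-1}=0$. Suppose $u^j$ is a coordinatewise Lipschitz function of $r^j$ and of side information, which includes $u^0$. Suppose the rows of $y$ and the side information are i.i.d., sub-Gaussian and independent of $W$, and let $\beta_j$ be the limiting mean of $\partial u^j/\partial r^j$. Then the joint empirical law of finitely many iterates converges in probability, in Wasserstein-2 distance, to that of

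$$r^{j+1}=\theta\,\mathbb E[yu^j]\,y+Z_{j+1}.$$

The $Z_j$ are centered Gaussian, independent of $y$ and the side information, with $\mathbb EZ_{i+1}Z_{j+1}=\mathbb Eu^iu^j$ (Berthier et al., 2020; Feng et al., 2022).

**(F4)** GOE matrices are asymptotically free from bounded deterministic diagonal matrices with convergent empirical laws (Anderson et al., 2010, §5.4).

## A.1. Proof of Theorem 5.1

We first replace the attacked data by a Gaussian model with a hidden two-dimensional frame. We then show that two posterior samples of this frame are asymptotically orthogonal.

**Definition A.1.** A sequence of laws $P$ is *dominated* by a sequence of measures $G$ if, after discarding mass $o(1)$, we have $P\le e^{o(n)}G$.

Domination is preserved by marginalization and by applying the same random map to both sides. Events of exponentially small $G$-measure have $P$-probability $o(1)$.

For the scalar variables of Section 4.2, with $U=f(\zeta)$, put

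$$a=\Big(y,\ \frac{U-\sqrt q\,y}{\sqrt{1-q}}\Big),\qquad b=-\sqrt{\frac{1-\kappa}{\kappa k}}\;\chi\psi(\zeta),\qquad e=(\sqrt q,\sqrt{1-q}).$$

Thus $U=\langle e,a\rangle$ and $|b|\le t$. Let $\mu$ be the law of $(a,b)$, and let $\mu_0$ be the law of $((y,\xi),0)$. Both are invariant under negation. With $e_1=(1,0)$, define

$$M=\theta e_1e_1^\top+\frac{2\omega}{k}ee^\top-\frac{\theta\sqrt q}{k}(e_1e^\top+ee_1^\top),\qquad V=I-\frac{ee^\top}{k},\qquad E=2I-M-V.$$

**Lemma A.2.** *The parameters satisfy:*

1. $\pi_0\le\delta^{1.98}$ *and* $\pi_0\mathbb P(|\zeta|>t)\le C\delta^2/(\sqrt\kappa t^2)$.
2. $\mathbb Eaa^\top=I$, $\ s=\delta/2+O(\delta^2)$, $\ q=3\delta/2+O(\delta^2)$, *and* $\mathbb Ef'^2<k$.
3. $\int\exp(|a|^2/3)\,d|\mu-\mu_0|\le C\delta^{1.98}$.
4. $c\operatorname{diag}(1,\delta)\preceq V\preceq C\operatorname{diag}(1,\delta)$, $\ E\succeq c\delta V$, *and* $\|E\|=O(\delta)$.

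*Proof.* **1)** Since $|\psi(\zeta)|\le|\zeta|$, we have $2\zeta\psi-\psi^2\ge\zeta\psi$. So (1) gives $3\delta^2\ge\pi_0\sqrt\kappa t^2\,\mathbb P(|\zeta|>t+1/t)$. The last probability is at least $c\,\mathbb P(|\zeta|>t)$, and at least $\exp(-t^2)=\delta^{0.01}$.

**2)** We have $\mathbb E[y\mid\zeta]=\tanh(d\zeta)$, so $0\le\ell\le\pi_0\mathbb E\zeta\psi\le3\delta^2$. This gives the expansions of $s$ and $q$. By (1) and the definitions, $\mathbb EU^2=1$ and $\mathbb EyU=\sqrt q$. Also $\mathbb Ef'^2/k\le\omega^{-2}(1+4\pi_0t^4)<1$.

**3)** The definitions give

$$(1-q)/k=\theta^{-2}(1+2\ell-3\delta^2)+O(\delta^3).\tag{5}$$

Given $y$ and $\chi=0$, the coordinate $a_2$ is therefore Gaussian with mean $O(\delta^2)$ and variance $1+O(\delta^2)$. On $\chi=1$ we have $|a_2|\le1.01|\xi|+1$. Hence the integral is $O(\delta^2+\pi_0)$.

**4)** Direct calculation gives

$$E_{11}=-\delta+\frac{q(1+2\theta\ell)}k,\qquad E_{12}=\frac{\sqrt{q(1-q)}\,(1+\theta-2\omega)}k,\qquad E_{22}=1-\frac{(2\omega-1)(1-q)}k.$$

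By (5), the terms in $\ell$ cancel in $E_{22}$, leaving $4\delta^2+O(\delta^3)$. After multiplication on both sides by $\operatorname{diag}(1,\delta^{-1/2})$, the matrices $V$ and $E/\delta$ equal, up to $O(\delta)$,

$$\begin{pmatrix}1&-\sqrt{3/2}\\-\sqrt{3/2}&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1/2&-\sqrt{3/2}\\-\sqrt{3/2}&4\end{pmatrix}.$$

Both are positive definite. ∎

**Lemma A.3.** *For some $\varepsilon_n\to0$, a label-free polynomial-time procedure finds $\zeta^\circ$ with $\|\Psi(\zeta^\circ)-g\|\le\varepsilon_n^2\sqrt n$ w.h.p. Up to the global sign of $y$, the empirical law of $(y,\chi,g,\zeta^\circ)$ converges in Wasserstein-2 distance to that of $(y,\chi,g,dy+\xi)$. Here $(g,\xi)$ are standard Gaussians of correlation $\sigma/\sqrt k$, independent of $(y,\chi)$.*

*Proof.* **1) Initialization.** Fix a small $\epsilon>0$ and draw a fresh GOE matrix $W^\circ$. Given $y$, the spiked matrices

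$$Y_1=\sqrt{1-\epsilon^2}\,Y+\epsilon W^\circ,\qquad Y_2=\epsilon Y-\sqrt{1-\epsilon^2}\,W^\circ$$

are independent. Let $v$ be the top eigenvector of $Y_1$ with a uniformly random sign. Orient $y$ so that $\langle y,v\rangle>0$. This multiplies $y$ by an independent sign and leaves the model unchanged.

By (F1), up to an error of norm $o(\sqrt n)$, the vector $\sqrt nY_2v$ is a positive constant times $y$ plus standard Gaussian noise independent of $(y,Y_1)$. Use it to initialize (F3) on $Y_1$, whose strength is $\theta_1=\theta\sqrt{1-\epsilon^2}$.

**2) Amplification.** Take $u^j$ to be $r^j$ scaled to unit second moment. The overlap $\varrho=\mathbb Eyu^j$ follows $\varrho\mapsto\theta_1\varrho/(1+\theta_1^2\varrho^2)^{1/2}$, so it tends to $(1-\theta_1^{-2})^{1/2}>\sqrt q$. After finitely many steps, mixing in fresh noise gives an iterate with $\mathbb Eu^2=1$ and $\mathbb Eyu=\sqrt q$.

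**3) Contraction.** Continue with $\zeta^j=(r^j+\sigma g)/\sqrt k$ and $u^j=f(\zeta^j)$. For a fixed number of these steps, the limit law is continuous in $\theta_1$, so consider $\theta_1=\theta$. By Lemma A.2(2), each $(y,\chi,g,\zeta^j)$ has the law in the statement. Expand $f$ in Hermite polynomials given $(y,\chi)$, and use $1-\varrho^i\le i(1-\varrho)$ for $|\varrho|\le1$. This gives

$$\mathbb E(u^{j+1}-u^j)^2\le\mathbb Ef'^2\cdot\mathbb E(\zeta^{j+1}-\zeta^j)^2=\frac{\mathbb Ef'^2}{k}\,\mathbb E(u^j-u^{j-1})^2.$$

Successive differences thus decay geometrically, while $\|Y_1-Y\|=O(\epsilon)$. So $\|\Psi(\zeta^j)-g\|/\sqrt n$ is arbitrarily small when $j$ is large and $\epsilon$ is then taken small. Let the accuracy improve sufficiently slowly with $n$, using at most $\log n$ iterations. ∎

**Lemma A.4.** *Let $J=\nabla\Psi(\zeta)$ and $\eta_n\to0$. W.h.p.,*

$$\frac1{2n}\log\det(JJ^\top+\eta_nI)\le\frac{\beta^2}{2}-\frac12\log s+o(1).$$

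*Proof.* We have $\sqrt sJ=I-(Y-\beta I)D$, where $D=\operatorname{diag}(f'(\zeta_i))/\sqrt k$. By monotonicity, it suffices to take a fixed regularization $\eta$ and then let $\eta\to0$. The rank-one difference between $Y$ and $W$ is then negligible. Factor

$$I-(W-\beta I)D=S_0(I-T),\qquad S_0=(1+\beta^2)I-\beta W,\qquad T=S_0^{-1}(W-\beta I)(D-\beta I).$$

The generating function of the Chebyshev polynomials shows that $(\lambda-\beta)/(1+\beta^2-\beta\lambda)$ has mean $0$ and second moment $1/(1-\beta^2)$ under $\mathrm{sc}$. It also gives $\int\log(1+\beta^2-\beta\lambda)\,d\mathrm{sc}=\beta^2/2$.

Although $D$ depends on $W$, (F4) still applies. After truncating the spectrum of $W$, the normalized trace of a fixed word in $W$ and a fixed bounded diagonal matrix concentrates at speed $n^2$. An entrywise net of such diagonal matrices has size only exponential in $n$, so the convergence is uniform over them.

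Both factors of $T$ are asymptotically centered. Freeness therefore gives, for $j\ge1$,

$$\tfrac1n\operatorname{tr}T^j\to0,\qquad\tfrac1n\|T^j\|_F^2\to\varrho^{2j},\qquad\varrho^2=\frac{\mathbb Ef'^2/k-\beta^2}{1-\beta^2}<1.$$

Let $N_l=\exp(\sum_{j\le l}T^j/j)$, so that $\log\det N_l=o(n)$. The Weierstrass factor has the expansion $N_l(I-T)=I+\sum_{j>l}c_jT^j$ with $\sum|c_j|=1$. By the arithmetic–geometric mean inequality,

$$\det\big((I-T)(I-T)^\top+\eta S_0^{-2}\big)^{1/n}\le(1+\varrho^l)^2+C_{l,\delta}\,\eta+o(1).$$

Let $\eta\to0$ and then $l\to\infty$. ∎

The coefficient vector $(\gamma_p1_{p\in\mathcal A}/\kappa)_p$ in (2) has inner product $1$ with $\gamma$ and squared norm $1/\kappa$. After an orthogonal change of basis among the views, the attacked data therefore consist of

$$\tilde Y=Y+\Delta,\qquad Z=W''+\sqrt{(1-\kappa)/\kappa}\;\Delta,$$

and independent GOE matrices that we ignore. Here $W''$ is an independent GOE matrix, which we adjoin if $m=1$.

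Write $\mathcal D=(\tilde Y,Z)$. Let $h=(A,b)$ collect the rows $(a_i,b_i)$, so that $A\in\mathbb R^{n\times2}$ and $U=Ae$. Let $Q$ denote the law of independent GOE matrices.

**Lemma A.5.** *The law of $(h,\mathcal D)$ is dominated by the following model $G$. The rows of $h$ are i.i.d. with law $\mu$, and*

$$\tilde Y=\frac{AMA^\top}n+\Sigma^{1/2}W'\Sigma^{1/2},\qquad Z=W''+\frac{bU^\top+Ub^\top}n,\qquad\Sigma=I-\frac{UU^\top}{kn}.$$

*Here $W',W''$ are independent GOE matrices, and $G$ is restricted to the event $\Sigma\succ0$.*

*Proof.* Let $G_0$ be the model with i.i.d. rows $(y,\chi,\xi)$, with $\zeta=dy+\xi$, and with

$$W=N+\Sigma^{1/2}W'\Sigma^{1/2},\qquad N=\frac{U\xi^\top+\xi U^\top}{\sqrt k\,n}.$$

Substituting $\xi=\omega U/\sqrt k+\varphi-dy$ gives $\theta xx^\top+N+\Delta=AMA^\top/n$. So it suffices to show that $G_0$ dominates the true law of $(y,\chi,\zeta,W)$. We compare both with the product of the i.i.d. row law and the GOE law.

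**1) The true density.** Let $\mathbb B$ be the ball of radius $\sqrt n$. W.h.p. $\sum z_i^4=O(n)$, so Taylor's theorem gives

$$g\in\Psi(\zeta)+\varepsilon_n(J\mathbb B+C_\delta\varepsilon_n\mathbb B)\subseteq\Psi(\zeta)+\varepsilon_n\big((1+\varepsilon_n)JJ^\top+C'_\delta\varepsilon_nI\big)^{1/2}\mathbb B.$$

The inclusion follows by comparing support functions. Restrict to this event, to $\|g\|^2=n+o(n)$, and to the events of Lemmas A.3 and A.4.

Given $(y,\chi,W)$, the density of $\zeta$ at a point is at most the probability that $g$ lies in the corresponding ellipsoid with typical norm, divided by $\operatorname{vol}(\varepsilon_n\mathbb B)$. The Gaussian density of such a $g$ is $(2\pi\mathrm e)^{-n/2}\exp(o(n))$, and so is the reference density of $\zeta$. By Lemma A.4, the relative density is at most

$$\exp\big(n[\beta^2/2-\tfrac12\log s]+o(n)\big).\tag{6}$$

**2) The density of $G_0$ at the same points.** Put $u=U/\sqrt n$. Up to $o(\sqrt n)$ in norm, the equation $\Psi(\zeta)=g$ reads $WU=\beta U+\sqrt k\xi-\sigma g$. Gaussian integration by parts gives $\mathbb E\xi U=\sqrt k\beta$ and $\mathbb EgU=\sigma\beta$. Hence

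$$(W-N)u=n^{-1/2}\big(\sigma^2\xi/\sqrt k-\sigma g\big)+o(1).$$

This vector has squared norm $s+o(1)$ and is asymptotically orthogonal to $u$ and $\xi/\sqrt n$. Also $\operatorname{tr}N^2\to2/k+2\beta^2$ and $\Sigma^{-1}=I+(1/s-1+o(1))uu^\top$. The relative log-density of $G_0$, divided by $n$, is therefore

$$\tfrac14\operatorname{tr}W^2-\tfrac14\operatorname{tr}\big[(\Sigma^{-1}(W-N))^2\big]-\tfrac{n+1}{2n}\log\det\Sigma=\tfrac14\operatorname{tr}N^2-\tfrac{1-s}2-\tfrac12\log s+o(1).$$

Since $1-s=1/k$, this matches (6). ∎

Set $F=A(A^\top A)^{-1/2}$ and

$$\Lambda=\tfrac14\operatorname{tr}M^2-\tfrac{1-s}2-\tfrac12\log s.$$

Let $L_h(Z)$ be the density of $Z$ given $h$ under $G$, relative to the GOE law.

**Lemma A.6.** *After discarding mass $o(1)$, the true law of $(h,\mathcal D)$ has a density*

$$p(h,\mathcal D)\le\exp(n\Lambda+o(n))\,L_h(Z)$$

*relative to $\mu^{\otimes n}\otimes Q$. It is supported where:*

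1. $A^\top A/n=I+o(1)$, $\ \|b\|^2\le\delta^{1.9}n$, *and* $\log L_h(Z)\le n$;
2. $F^\top\tilde YF=M+o(1)$ *and* $\|(I-FF^\top)\tilde YFe\|^2=s+o(1)$;
3. $\|\tilde Y\|\le2+o(1)$, *and the empirical spectrum of $\tilde Y$ is within $o(1)$ of* $\mathrm{sc}$.

*Proof.* Work under $G$, in an orthonormal basis starting with $F$. The blocks of $\tilde Y$ are $M+o(1)$, an off-diagonal block with i.i.d. $N(0,(V+o(1))/n)$ rows, and an independent GOE block.

For fixed $\lambda>2$, the Schur complement of $\lambda I\mp\tilde Y$ tends to $\lambda I\mp M-\varrho V$, where $\varrho=\int(\lambda-r)^{-1}d\mathrm{sc}(r)<1$. These two limits are bounded below by $E\succ0$ and by $4I-E-2V\succ0$. So $\|\tilde Y\|\le2+o(1)$ w.h.p.

By Gaussian concentration and Bernstein's inequality, each listed property fails at any fixed tolerance with exponentially small $G$-measure. By Lemma A.5, they all hold w.h.p. under the true law.

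On this event, consider the log-density of $\tilde Y$ given $h$, divided by $n$. The corner block contributes $\frac14\operatorname{tr}M^2$, the off-diagonal block contributes $-\frac{1-s}2$, and the determinant contributes $-\frac12\log s$, up to $o(1)$. ∎

Draw $h'$ from the true conditional law of $h$ given $\mathcal D$, independently of $h$, and put $R=A^\top A'/n$. Call $R$ *admissible* if

$$|R_{11}|\le C\delta,\qquad|R_{12}|,|R_{21}|\le C\sqrt\delta,\qquad\|R\|\le1-\delta^{3/2}.$$

**Lemma A.7.** *W.h.p., $R$ is admissible.*

*Proof.* The attack uses no labels, so $\mathcal D$ is a function of $Y$ and independent randomness. For each integer $j\ge1$, Jensen's inequality and (F2) give

$$\mathbb ER_{11}^{2j}=\mathbb E\big\|\mathbb E[x^{\otimes2j}\mid\mathcal D]\big\|^2\le\mathbb E\big\|\mathbb E[x^{\otimes2j}\mid Y]\big\|^2\le(C\delta)^{2j}+o(1).$$

For an exceptional $\theta$, apply (F2) at a slightly larger strength and add noise. By Cauchy–Schwarz, any unit vector $v$ computed from $\mathcal D$ has $\mathbb E\langle v,x\rangle^{2j}\le(C\delta)^j+o(1)$. Markov's inequality with $j\to\infty$, and the symmetry between $h$ and $h'$, give the bounds on $R_{11},R_{12},R_{21}$.

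Now put $\epsilon=\delta^{3/2}$ and suppose that $\|R\|>1-\epsilon$. The first row of $R$ is small, so its top left singular vector has second coordinate at least $0.9$ in modulus. Hence the second column of $A$ lies within $3\sqrt{\epsilon n}$ of a combination of $y$ and the columns of $A'$, with coefficients in a fixed finite net.

For any function $r(y)$, Lemma A.2(3) gives $\mathbb E_\mu\exp(-(a_2-r(y))^2/\epsilon)\le C\sqrt\epsilon$. For fixed $A'$, the event therefore has $\mu^{\otimes n}$-probability at most $(C\delta^{3/4})^n$. Lemma A.6 gives $p\le(C\delta^{-1/2})^n$. The true probability is at most $(C\delta^{1/4})^n+o(1)$. ∎

Define

$$\Gamma=\begin{pmatrix}I&R\\R^\top&I\end{pmatrix},\qquad\rho=e^\top Re,\qquad w=\frac{\langle b,U'\rangle}n,\qquad w'=\frac{\langle b',U\rangle}n,$$

$$\|R\|_V^2=\operatorname{tr}(VRVR^\top)\asymp R_{11}^2+\delta(R_{12}^2+R_{21}^2)+\delta^2R_{22}^2.$$

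Admissibility gives $\|R\|_V\le C\delta$, and Lemma A.6(1) gives $|w|,|w'|\le\delta^{0.9}$.

**Lemma A.8.** *Uniformly over $h,h'$ with admissible $R$,*

$$\mathbb E_Q[p(h,\cdot)\,p(h',\cdot)]\le(\det\Gamma)^{-n/2}\exp\big(-cn\delta\|R\|_V^2+\rho\langle b,b'\rangle+nww'+o(n)\big).$$

*Proof.* A Gaussian integral gives $\mathbb E_QL_hL_{h'}=\exp(\rho\langle b,b'\rangle+nww')$. It remains to bound the probability that a GOE matrix satisfies Lemma A.6(2–3) for both frames. We use the matrix polynomial

$$\Pi(\lambda)=(\lambda I-M)V^{-1}(\lambda I-M)-\lambda(\lambda I-M)+V.$$

**1) Positivity.** Write $l=2-\lambda\in[0,4]$. Completing the square gives

$$V^{-1/2}\Pi V^{-1/2}=N^2+l(1-l/4)I,\qquad N=V^{-1/2}\big(E-l(I-V/2)\big)V^{-1/2}.$$

For $l\le c_1\delta^2$ with $c_1$ small, Lemma A.2(4) gives $N\succeq c\delta I$. For $c_1\delta^2\le l\le3$, the second term is at least $l/4$. For $l\ge3$, we have $N\preceq-I$. Thus

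$$\Pi(\lambda)\succeq c(\delta^2+2-\lambda)V\quad\text{on }[-2,2].\tag{7}$$

**2) Sum rule.** Let $\mathcal J(z)=I-zM+z^2(I-V)$. For non-real $z$ in the closed unit disc, $\mathcal J(z)/z$ has a definite imaginary part. For real $z\neq0$ in the disc, $\mathcal J(z)/z$ is definite because $E\succ0$ and $4I-E-2V\succ0$. So $\log\det\mathcal J$ is analytic on the disc. It vanishes at $0$, and its $z^2$ coefficient is $1-s-\frac12\operatorname{tr}M^2$.

At $z=\exp(i\phi)$ we have $\Pi(2\cos\phi)=\mathcal J^*V^{-1}\mathcal J$. The semicircle law is $(1-\cos2\phi)\,d\phi/\pi$ on $[0,\pi]$. Integrating gives

$$\int\log\det\Pi\,d\mathrm{sc}=2\Lambda.\tag{8}$$

**3) A bound for Haar frames.** Let $X\in\mathbb R^{n\times4}$ be uniform subject to $X^\top X=\Gamma\succ0$, with rows $X_j$. Let the matrices $P_j\succ0$ have eigenvalues bounded away from $0$ and $\infty$. Then

$$\mathbb P\Big(\sum_jX_j^\top P_jX_j\le r+o(1)\Big)\le\exp\big(n(r-4)/2+o(n)\big)\prod_j\det(P_j\Gamma)^{-1/2}.\tag{9}$$

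To see this, reduce to $\Gamma=I$. A matrix $\Xi$ with i.i.d. $N(0,1/n)$ entries is $X(\Xi^\top\Xi)^{1/2}$ with independent factors, and the second factor is $I+o(1)$ w.h.p. Now apply Markov's inequality to $\exp(-\frac n2\sum_j\Xi_j^\top(P_j-I)\Xi_j)$, whose mean is $\prod_j\det P_j^{-1/2}$.

**4) Application.** Condition on the eigenvalues $\lambda_j$ of the GOE matrix. In its eigenbasis, $[F\ F']$ is uniform with Gram matrix $\Gamma+o(1)$. Lemma A.6(2) implies

$$\sum_jF_j^\top\Pi(\lambda_j)F_j=(1/s-1)s+\operatorname{tr}V+o(1)=2+o(1),$$

and likewise for $F'$. Apply (9) with

$$P_j=\begin{pmatrix}\Pi(\lambda_j)&-\tau VRV\\-\tau VR^\top V&\Pi(\lambda_j)\end{pmatrix},\qquad\tau=c_2\delta,\qquad r=4-2\tau\|R\|_V^2.$$

By (7), for small $c_2$,

$$\|\tau\Pi^{-1/2}VRV\Pi^{-1/2}\|_F\le\frac{C\tau\|R\|_V}{\delta^2+2-\lambda}\le\frac12.$$

Since $\int(\delta^2+2-\lambda)^{-2}d\mathrm{sc}\le C/\delta$, equation (8) bounds the probability by

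$$(\det\Gamma)^{-n/2}\exp\big(n[-2\Lambda-\tau\|R\|_V^2+C\tau^2\|R\|_V^2/\delta]+o(n)\big).$$

Choose $c_2$ small, and multiply by the factor $\exp(2n\Lambda+o(n))$ from Lemma A.6. ∎

Let $\mathcal K_R(a,a')$ be the density of $N(0,\Gamma)$ relative to $N(0,I_4)$, and put

$$\mathcal G(R,w,w')=\iint\mathcal K_R(a,a')\exp(\rho bb'+wbU'+w'b'U)\,d\mu\,d\mu.$$

**Lemma A.9.** *For admissible $R$ and $|w|,|w'|\le\delta^{0.9}$,*

$$\mathcal G\le1+C\delta^{1.2}\|R\|_V^2+(w^2+w'^2)/2.$$

*Proof.* Write $\mu=\mu_0+\nu$. The signed measure $\nu$ is invariant under negation and annihilates polynomials in $a$ of degree at most two. We expand $\mu\otimes\mu$ and use Lemma A.2(3) for each factor $\nu$.

**1) The term $\mu_0\otimes\mu_0$.** Integrating out the two Gaussian coordinates leaves, with $r=R_{11}$,

$$\tfrac12(1-r^2)^{-1/2}\Big[\exp\tfrac{r}{1+r}+\exp\tfrac{-r}{1-r}\Big]=1+O(R_{11}^4).$$

**2) The term $\nu\otimes\mu_0$.** Here $b'=0$. Put $r=Re_1$, so that $|r|=O(\sqrt\delta)$. Integrating out $a_2'$ leaves

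$$\mathcal K_r(a,y')\exp\Big(wb\big(\sqrt q\,y'+\sqrt{1-q}\,\bar m\big)+\tfrac12w^2b^2(1-q)\bar v\Big).$$

Here $\mathcal K_r$ is the density of $N(\langle r,a\rangle,1-|r|^2)$ relative to $N(0,1)$, evaluated at $y'$. The quantities $\bar m$ and $\bar v$ are the conditional mean and variance of $a_2'$ under $N(0,\Gamma)$. They satisfy $|\bar m|\le C\|R\|(1+|a|)$ and $\bar v\le1$.

The quadratic Taylor polynomial of $\mathcal K_r$ in $r$ has degree at most two in $a$, so $\nu$ annihilates it. The term $wb\sqrt q\,y'$ has mean zero over $y'$. All other terms are bounded by

$$Ct^2\big(|r|^3+|w|\|R\|+w^2\big)\exp(|a|^2/3).$$

The contribution is thus at most $\delta^{1.9}(|r|^3+|w|\|R\|+w^2)$. The term $\mu_0\otimes\nu$ is symmetric.

**3) The term $\nu\otimes\nu$.** Suppose first that $\|R\|>1/10$. The smaller singular value of $R$ is at most $|Re_1|$, so $\det\Gamma\ge c\delta^{3/2}$. Since $\Gamma\preceq2I$,

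$$\mathcal K_R\le C\delta^{-3/4}\exp\big((|a|^2+|a'|^2)/4\big).$$

The other factor is at most $\delta^{-0.01}\exp(|a|+|a'|)$. The contribution is at most $C\delta^{3.96-0.76}\le C'\delta^{3.2}\|R\|^2$.

If $\|R\|\le1/10$, expand around $(R,w,w')=0$. The constant term integrates to zero. So do the first derivatives, because each is odd in $(a,b)$. The second derivatives are at most $Ct^4\delta^{-0.01}\exp((|a|^2+|a'|^2)/4)$. The contribution is at most $\delta^{3.2}(\|R\|^2+w^2+w'^2)$.

**4) Summation.** By admissibility, each of $R_{11}^4$, $\delta^{1.9}|Re_1|^3$, $\delta^{1.9}|R^\top e_1|^3$ and $\delta^{3.2}\|R\|^2$ is at most $C\delta^{1.2}\|R\|_V^2$. Finally, $\delta^{1.9}|w|\|R\|\le w^2/4+\delta^{3.8}\|R\|^2$. ∎

*Proof of Theorem 5.1.* By Lemmas A.2(1) and A.3, the attacked fraction is $\pi_0\mathbb P(|\zeta|>t)+o(1)\le C\delta^2/(\sqrt\kappa t^2)$. Since $|\varphi_i|\le t\sqrt\kappa$, the total squared perturbation is $\|\Delta\|_F^2/\kappa\le C\delta^2/\sqrt\kappa$.

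Fix $\epsilon>0$. Cover the compact set of triples $(R,w,w')$ with $R$ admissible, $\|R\|_V\ge\epsilon$ and $|w|,|w'|\le\delta^{0.9}$ by finitely many cells of diameter $\eta$. Suppose $h,h'$ satisfy Lemma A.6(1) and fall in the cell represented by $(R,w,w')$. Then

$$\prod_i\mathcal K_R(a_i,a_i')\exp(\rho b_ib_i'+wb_iU_i'+w'b_i'U_i)=(\det\Gamma)^{-n/2}\exp\big(\rho\langle b,b'\rangle+n(w^2+w'^2)\big),$$

up to a factor $\exp(\pm C_\delta\eta n+o(n))$. By Lemmas A.8 and A.9, the integral of $\mathbb E_Q[p(h,\cdot)p(h',\cdot)]$ over this cell has exponential rate at most

$$-c\delta\|R\|_V^2+ww'-w^2-w'^2+\log\mathcal G+C_\delta\eta\ \le\ -\tfrac c2\delta\epsilon^2+C_\delta\eta.$$

For small $\eta$, the sum over all cells is at most $\exp(-2c_\epsilon n)$ for some $c_\epsilon>0$.

Let $\bar p(\mathcal D)=\int p(h,\mathcal D)\,d\mu^{\otimes n}$. Apart from mass $o(1)$, the triple $(h,h',\mathcal D)$ has density at most $p(h,\mathcal D)p(h',\mathcal D)/\bar p(\mathcal D)$. The region $\bar p<\exp(-c_\epsilon n)$ has mass at most $\exp(-c_\epsilon n)$. Together with Lemma A.7, this gives

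$$\mathbb P(\|R\|_V\ge\epsilon)\le2\exp(-c_\epsilon n)+o(1).$$

So $R_{11}=\langle x,x'\rangle\to0$ in probability. For any method,

$$\frac{\mathbb E\langle\hat y,y\rangle^2}{n^2}\le\Big(\mathbb E\big\|\mathbb E[xx^\top\mid\mathcal D]\big\|_F^2\Big)^{1/2}=(\mathbb ER_{11}^2)^{1/2}\to0.\qquad∎$$

## A.2. Proof of Theorem 5.2

Let $v$ be the top unit eigenvector of $Y$. A subscript $S$ on a vector means that its entries outside $S$ are set to zero. Put $T^2=8\log(1/\delta)$ and $L=2\alpha T^2+\delta^3$.

By (F1) and rotation invariance on $x^\perp$, the entries of $\sqrt nv$ are empirically distributed as $\sqrt{1-\theta^{-2}}\,y+\xi/\theta$. So w.h.p. the entries with $nv_i^2>T^2$ carry squared mass at most $\delta^3$. It follows that

$$\|v_S\|^2\le L\quad\text{for all }|S|\le2\alpha n.\tag{10}$$

The same bound holds for $W'v$ when $W'$ is an independent GOE matrix.

*Proof of Part 1.* By assumption, $\sqrt\kappa L$ is at most a small constant times $\delta^2$. Fix a set $\mathcal S$ of share $\kappa'\le2\kappa$. There are only finitely many such sets.

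**1) A solution exists.** We can write

$$Y^{\mathcal S}=\sum_{p\in\mathcal S}\gamma_pK_p=\kappa'Y+\sqrt{\kappa'(1-\kappa')}\,W',$$

with $W'$ a GOE matrix independent of $Y$. By (10), uniformly over $|S|\le2\alpha n$,

$$\big|v^\top(Y-Y[\mathcal S,S])v\big|=\big|2v_S^\top Y^{\mathcal S}v-v_S^\top Y^{\mathcal S}v_S\big|\le C\sqrt\kappa L\le\delta^2/4.$$

When $\mathcal S\supseteq\mathcal A$ and $S\supseteq B$, we have $\tilde Y[\mathcal S,S]=Y[\mathcal S,S]$. So $(\mathcal A,B,v)$ satisfies (3).

**2) Every solution is informative.** For a unit vector $u$, the noise part of $u^\top Y[\mathcal S,S]u$ is

$$\sqrt{1-\kappa'}\,u^\top W^{(1)}u+\sqrt{\kappa'}\,u_{S^c}^\top W^{(2)}u_{S^c},$$

with independent GOE matrices $W^{(1)},W^{(2)}$. Restrict to pairs $(u,S)$ with a given value of $\|u_{S^c}\|$. For vectors of equal norm at most $1$, we have $\|uu^\top-u'u'^\top\|_F^2\le2\|u-u'\|^2$. The Sudakov–Fernique inequality then bounds the expected supremum by

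$$\frac2{\sqrt n}\,\mathbb E\max_S\big\|\sqrt{1-\kappa'}\,g+\sqrt{\kappa'}\,g'_{S^c}\big\|\le2+C\sqrt\kappa L,$$

where $g,g'$ are independent standard Gaussian vectors. The last step uses that deleting $g'_S$ changes the squared norm by at most $C\sqrt{\kappa'}\sum_{i\in S}(g_i^2+g_i'^2)$.

Gaussian concentration and a fine grid of values of $\|u_{S^c}\|$ show that w.h.p. the noise part is at most $2+C\sqrt\kappa L$ for all $(u,S)$. The signal part is at most $3\langle x,u\rangle^2+C\kappa\alpha$. Applying (3) with $\mathcal S=\mathcal A\cup\mathcal A'$ and $S=B\cup B'$ gives $\langle x,\hat v\rangle^2\ge\delta^2/12$.

**3) Rounding.** Set to zero the entries of $\sqrt n\hat v$ that exceed $10/\delta$ in modulus. This changes $\langle x,\hat v\rangle$ by at most $\delta/10$. Draw independent signs whose means are $\delta/10$ times the resulting entries. Then $\mathbb E\langle\hat y,y\rangle^2\ge c\delta^4n^2$. ∎

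*Proof of Part 2.* By assumption, we may take $L\le\delta^2/100$. Put $Y^\circ=Y-2I$. W.h.p. $\|Y^\circ\|\le5$ and $Y^\circ v=\lambda v$ with $0.9\delta^2\le\lambda\le\delta^2$.

**1) The optimum is large.** Let $S_0=B\cup\{i:nv_i^2>T^2\}$, so that $\|v_{S_0}\|^2\le L$. Put $u=v-v_{S_0}$ and $X=nuu^\top/T^2$. This matrix vanishes on the attacked rows and columns, and it is feasible for (4). We have

$$u^\top Y^\circ u\ge\lambda-7L,\qquad\|Y^\circ u\|\le\lambda+5\sqrt L,\qquad\|u_S\|\le\sqrt L\quad(|S|\le\alpha n).$$

Therefore $\Phi(X)\ge(n/T^2)(\lambda-17L-2\lambda\sqrt L)\ge n\delta^2/(2T^2)$.

**2) The optimizer is informative.** Let $H=B^c$. Every feasible $X$ satisfies

$$\langle Y^\circ_{HH},X_{HH}\rangle=\langle\bar Y,X\rangle-2\sum_{i\in B}(\bar YX)_{ii}+1_B^\top(\bar Y\circ X)1_B\ge\Phi(X)-5\alpha n.$$

By (F1) at strength $1$, we have $Y^\circ\preceq\delta xx^\top+o(1)I$. So the optimizer has $y_H^\top Xy_H\ge n^2\delta/(3T^2)$. Since $y_B^\top Xy_B\le\alpha^2n^2$, the triangle inequality for the seminorm defined by $X$ gives $y^\top Xy\ge n^2\delta/(4T^2)$.

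**3) Rounding.** Let $X'\succeq X$ be the matrix with its diagonal raised to $1$. As in Nesterov (1998), the Schur product theorem gives $\mathbb E\hat y\hat y^\top=\frac2\pi\arcsin[X']\succeq\frac2\pi X'$, with arcsine applied entrywise. Hence $\mathbb E\langle\hat y,y\rangle^2\ge cn^2\delta/\log(1/\delta)$. ∎
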